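# When Can One Fit First? Sharp Overfitting Thresholds for Decoupled Change Detection in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Decoupled change point methods fit a model on a few guessed segments and then search for breaks with the fits held fixed. Both tasks use the same observations, so overfitting pulls the search toward the guesses. We determine what this costs. For a Gaussian mean change and one guess at the midpoint, we find the signal that is necessary and sufficient over all fits based on the block means, including penalized least squares with any penalty. For an $s$-sparse change with $\sqrt p\le s\le p/4$, the threshold is $s^{1/2}p^{1/4}$. For denser changes it climbs an infinite staircase $p^{3/4},p^{7/8},p^{11/12},\ldots$, and without sparsity it is exactly $p$. Detection needs only $\sqrt p$. For shrinkage rules and $s>p^{1/4}$, the sharp threshold is $\frac23s\log(p/s)$. We then show that spare guesses remove the barrier. With them, plain block means work at signal $\sqrt p$. Moreover, for general losses and learners that ignore the order of their training data, one round attains the oracle limiting distribution without sample splitting. For the lasso this requires signal $s\log(np)$ instead of $s^2\log^3(np)$.

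**Keywords:** Decoupled strategy, exchangeability, limiting distribution, overfitting, phase transition

# 1 Introduction

Long high-dimensional records in genomics, economics and engineering are seldom homogeneous, and their analysis often starts by locating structural breaks. We observe independent data

$$Z_i\sim\mathbb P(\theta_j^*),\qquad t_{j-1}^*<i\le t_j^*,\quad j\in[k^*+1],\tag{1}$$

where $t_0^*=0$ and $t^*_{k^*+1}=n$. A loss $\ell(Z;\theta)$ measures the fit of a parameter.

**Example 1** (Mean model). *Here $Z_i=X_i=\mu_j^*+\varepsilon_i\in\mathbb R^p$ and $\ell(X;\mu)=\|X-\mu\|^2$. The model is called Gaussian if $\varepsilon_i\sim N(0,I_p)$.*

**Example 2** (Linear regression model). *Here $Z_i=(y_i,X_i)$, $y_i=X_i^\top\beta_j^*+\varepsilon_i$ and $\ell(Z;\beta)=(y-X^\top\beta)^2$.*

Refitting on every candidate interval is expensive. For one change, Bybee & Atchadé (2018) and Kaul et al. (2019) instead alternate between fitting at a guessed split and updating the split. Yang, Zhang, Liu & Liu (hereafter YZLL) handle an unknown number of changes. They fit on the blocks cut out by $\tilde k\ge k^*$ guesses, called *initializers*, run a penalized search, and then refit and refine.

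The existing guarantees are sufficient conditions. YZLL assume that some initializer lies close to each true change. Their first round has error $O_p(s\log(np)/\kappa^2)$, where $\kappa$ is the smallest jump. The optimal rate and the limiting distribution require the second round and $\Delta\kappa^2\gg s^2\log^3(np)$, where $\Delta$ is the minimal spacing. The inference conditions of Kaul et al. (2021) and Xu et al. (2024) are also quadratic in $s$. By contrast, a change is detectable once the signal exceeds $\min\{s\log p,\sqrt p\}$ in order (Enikeeva & Harchaoui 2019, Liu et al. 2021).

The natural suspect for this gap is overfitting. Qian et al. (2024) show that in-sample losses can mislead an exhaustive search, and they recommend cross-fitting. Londschien et al. (2023) use out-of-bag predictions. To our knowledge, no earlier result determines the limits of in-sample decoupling over all fitting rules.

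## 1.1 Our contribution

We answer three questions.

**(Q1)** How much signal does the search need in order to move from a wrong initializer to the true change, and can a better fit reduce it?

**(Q2)** What is gained by using more initializers than there are changes?

**(Q3)** Does the oracle limiting distribution require sample splitting or a signal quadratic in $s$?

The table gives the answers to (Q1) and (Q2) for one Gaussian mean change. The signal is $\mathcal E=\Delta^2\kappa^2/n$, with $\Delta\asymp n$.

| Initializers | Fitting rule | Sparsity | Threshold for $\mathcal E$ |
|---|---|---|---|
| midpoint | best shrinkage rule | $s=p^{1-\beta}$, $0<\beta\le 3/4$ | $\frac23s\log(p/s)$, sharp |
| midpoint | best of all rules | $s\ge\sqrt p$, $s/p<1/3$ | $s^{1/2}p^{1/4}$ |
| midpoint | best of all rules | $1/3<s/p<7/15$ | $p^{7/8}$ |
| midpoint | best of all rules | $7/15<s/p<19/35$ | $p^{11/12}$, and so on |
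| midpoint | best of all rules | $s=p$ | $p$, sharp |
| spare ones | block means | any | at most $\sqrt p+\log n$ |

The first five rows have matching upper and lower bounds. In particular, no penalty improves on the threshold $p$ for a dense change, while one additional initializer can lower it to $\sqrt p$.

The answer to (Q3) is no. Theorem 4 shows that the first round of YZLL already has the oracle limiting distribution, for general losses and learners, with no initializer near a change point. The key property is symmetry of the fit. Proposition 1 shows that without symmetry the quadratic condition cannot be removed.

Several ingredients come from other problems:

- Inferring that an accurate estimate must correlate with its own noise is the idea behind tracing attacks (Dwork et al. 2015).
- Divergence-free estimators are used in message passing (Ma & Ping 2017), and moment-matching priors go back to Lepski et al. (1999).
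- The rate $s^{1/2}p^{1/4}$, a kurtosis statistic and the role of $p/3$ appear in Carpentier & Verzelen (2019), for signal detection with unknown variance.
- The line $\beta/3$ in Theorem 2 also arises in feature selection (Donoho & Jin 2009).
- Hore & Ramdas (2026) use within-segment exchangeability to build conformal confidence sets.

## 1.2 Organization and notations

Section 2 describes the procedure, Section 3 states the results, and Section 4 concludes. The supplementary material contains all proofs.

**Notation.** We write $[m]=\{1,\ldots,m\}$, $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_0$ for the number of nonzero entries. The relation $a_n\ll b_n$ means $a_n/b_n\to0$. Positive constants $c,C$ may change from line to line. "With high probability" means with probability tending to one.

# 2 The decoupled framework

## 2.1 Initializers and the $\ell_0$-regularized search

The initializers cut $[n]$ into $G=\tilde k+1$ blocks, and the fitting step returns $\tilde\theta_1,\ldots,\tilde\theta_G$. The search minimizes

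$$\sum_{i=1}^n\ell(Z_i;\tilde\theta_{g(i)})+\gamma\cdot\#\{\text{labels used}\}\tag{2}$$

over nondecreasing labelings $g:[n]\to[G]$. The label changes are the estimators $\hat t_1<\cdots<\hat t_{\hat k}$. This is objective (10) of YZLL, which they solve by dynamic programming.

The fits are *symmetric* if they depend only on the unordered contents of the blocks and on independent randomness. Any algorithm becomes symmetric if each block is shuffled before fitting. The initializers and the true change points together cut $[n]$ into intervals, which we call *cells*.

## 2.2 Signal learned and noise learned

Consider the Gaussian mean model with one change $t^*$ and one initializer $n/2$, with $n$ even. Let $n,p\to\infty$ at arbitrary relative rates, and let $\Delta/n$ converge to a limit in $(0,1/2)$. The parameter class is

$$\Delta\le t^*\le n-\Delta,\qquad\|\mu_2^*-\mu_1^*\|_0\le s,\qquad\|\mu_2^*-\mu_1^*\|\ge\kappa.\tag{3}$$

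A *rule* is any measurable, possibly randomized, map from the block means $(\bar X_1,\bar X_2)$ to fits $(\tilde\mu_1,\tilde\mu_2)$. It may use $n,p,s,\kappa$ and $\Delta$. Penalized least squares is a rule for every penalty, whether convex or not and whether applied to the blocks separately or jointly.

Let $\hat t$ be the smallest minimizer of
$$\sum_{i\le t}\|X_i-\tilde\mu_1\|^2+\sum_{i>t}\|X_i-\tilde\mu_2\|^2,\qquad 1\le t<n.$$
The rule is *consistent* if $|\hat t-t^*|/n\to0$ in probability, uniformly over (3).

Define
$$D=\tfrac{\sqrt n}{2}(\bar X_2-\bar X_1)=\vartheta+z,\qquad\vartheta=\frac{\min(t^*,n-t^*)}{\sqrt n}(\mu_2^*-\mu_1^*),\qquad z\sim N(0,I_p).$$
Then $\vartheta$ belongs to $\Theta=\{\vartheta:\|\vartheta\|_0\le s,\ \|\vartheta\|^2\ge\mathcal E\}$, where $\mathcal E=\Delta^2\kappa^2/n$. Let $v$ be the unit vector along $\tilde\mu_2-\tilde\mu_1$, with $v=0$ if the fits coincide. The signal and the noise learned by the rule are
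$$\mathsf S=\langle v,\vartheta\rangle,\qquad\mathsf N=\langle v,z\rangle.$$

**Lemma 1.** *(i) If a direction $v(D)$ satisfies $\mathsf S-|\mathsf N|\to\infty$ in probability, uniformly over $\Theta$, then the rule $\tilde\mu_1=\bar X-v$, $\tilde\mu_2=\bar X+v$ is consistent. Here $\bar X$ is the overall mean.*

*(ii) If a rule is consistent and $\mathbb E\bar X_2=-\mathbb E\bar X_1=\vartheta/\sqrt n$, then $\min(\mathsf S,\mathsf S-\mathsf N)\to\infty$ in probability, uniformly over $\Theta$.*

Thus the search succeeds only if the fit has learned more signal than noise.

# 3 Theoretical results

## 3.1 Results for a single initializer

Let $w_j=(2j)!!/(2j+1)!!$, so that $w_0,w_1,w_2,w_3=1,\frac23,\frac8{15},\frac{16}{35}$.

**Theorem 1.** *In each case below, a consistent rule exists if and only if the stated condition holds.*

*(i) If $s\ge\sqrt p$ and $\limsup s/p<1/3$, the condition is $\mathcal E\gg s^{1/2}p^{1/4}$.*

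*(ii) If $1-s/p$ converges to a point of $(w_j,w_{j-1})$ for some $j\ge1$, the condition is $\mathcal E\gg p^{1-1/(4j)}$.*

*(iii) If $s=p$, the condition is $(\mathcal E-p)/\sqrt p\to+\infty$. The block means themselves are then consistent.*

The optimal directions in (i) and (ii) are gradients of harmonic polynomials of $D$. They have zero divergence and therefore learn only $O_p(1)$ noise. Conversely, when the coordinates of $\vartheta$ look Gaussian, every direction learns signal and noise in the same proportion. The steps of the staircase are the sparsity levels at which $\vartheta$ can imitate more Gaussian moments.

**Remark 1** (A permanent trap). *Suppose that $p\gg n$ and $\limsup\|\vartheta\|^2/p<1$. With the block means as fits, $\hat t=n/2$ with high probability. Further rounds of fitting and searching then never leave the initializer.*

We call a rule a *shrinkage rule* if $v_iD_i\ge0$ for every coordinate $i$. Applying the same separable penalty to both blocks gives such a rule, as one sees by adding the two optimality inequalities for coordinate $i$. The lasso, ridge, SCAD and $\ell_0$ penalties are examples.

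**Theorem 2.** *Let $s=\lfloor p^{1-\beta}\rfloor$ with $\beta\in(0,1)$, let $\mathcal E=2rs\log p$ with $r>0$ fixed, and put*
$$\rho(\beta)=\max\{\beta/3,\ (1-\sqrt{1-\beta})^2\}.$$

*(i) If $r<\rho(\beta)$, no shrinkage rule is consistent.*

*(ii) If $r>\rho(\beta)$, the rule in Lemma 1(i) is consistent when $v$ is the direction of $D$ hard-thresholded at $\lambda=\{2\min(4\beta/3,1)\log p\}^{1/2}$.*

For $\beta\ge3/4$, $\rho(\beta)$ equals the boundary for testing $\vartheta=0$ from $D$ (Ingster 1997, Donoho & Jin 2004). For $\beta<3/4$, it equals $\beta/3$ and lies strictly above that boundary. Shrinkage rules therefore begin to pay for overfitting at $s=p^{1/4}$. The lower bounds in Theorems 1 and 2 remain valid when both means must be $s$-sparse.

## 3.2 Results for spare initializers

We now allow multiple change points, whose number is unknown.

**Assumption 1.** *The numbers $k^*\ge1$ and $G$ are fixed, and every true segment contains a whole block. The change points, the initializers, $0$ and $n$ are at mutual distances at least $c_0n$, for a constant $c_0>0$.*

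Any equally spaced grid with mesh at most half the minimal spacing places a block inside every segment. A randomly shifted grid satisfies the distance condition with probability $1-O(c_0)$.

**Theorem 3.** *Consider the Gaussian mean model under Assumption 1, with blocks of equal length and the block means as fits. Let $\kappa_j=\|\mu_{j+1}^*-\mu_j^*\|$ and $\kappa=\min_j\kappa_j$. If*
$$\sqrt p+\log n\ll\gamma-2p\ll n\kappa^2,$$
*with $\gamma>2p$, then $\hat k=k^*$ with high probability, and*
$$|\hat t_j-t_j^*|=O_p\Big(\frac1{\kappa_j^2}+\frac p{n\kappa_j^4}\Big),\qquad j\in[k^*].$$

Take $\Delta=0.4n$ and $s=p$ in (3). With the initializer $n/2$, every rule needs $n\kappa^2\gtrsim p$. With the initializers $n/3$ and $2n/3$, the condition $n\kappa^2\gg\sqrt p+\log n$ suffices.

The reason is that each fit enjoys a spurious gain of about $2p$ on its own block, which is the optimism of Mallows (1973). The penalty cancels this gain. The search can then discard the fit of a block that contains a change, and compare two other fits there out of sample.

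## 3.3 Oracle limiting distributions for general learners

Return to model (1). Let $d$ be a pseudometric on the parameters, let $\kappa_j=d(\theta_j^*,\theta_{j+1}^*)$ and $\kappa=\min_j\kappa_j$, and put
$$d_{gj}=d(\tilde\theta_g,\theta_j^*),\qquad f_{gj}=\ell(\cdot\,;\tilde\theta_g)-\ell(\cdot\,;\theta_j^*),\qquad\psi(a)=\min(a^2,|a|).$$
We write $\mathbb P_{\mathcal C}$ for the sample average over a cell $\mathcal C$.

**Assumption 2.** *There are a constant $C$ and a sequence $\eta\ge n^{-1/2}$ such that **a**–**c** hold with high probability and **d** holds.*

***a.*** *If block $g$ lies in segment $j$, then $d_{gj}\le\eta$.*

***b.*** *For all $g$ and all intervals $I$ in segment $j$, $\sum_{i\in I}f_{gj}(Z_i)\ge|I|d_{gj}^2/C-Cn\eta^2$.*

***c.*** *For all $g$, all cells $\mathcal C$ in segment $j$ and all $j'$ with $|j'-j|\le1$, writing $\delta=d_{gj'}+\eta$,*
$$|\mathbb P_{\mathcal C}f_{gj'}|\le C\delta\{\delta+d(\theta_j^*,\theta_{j'}^*)\},\qquad\mathbb P_{\mathcal C}\psi(f_{gj'})\le C\delta^2.$$

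***d.*** *We have $\kappa_j\le C$. On each of the segments $j$ and $j+1$, the loss of the other segment's parameter minus the loss of its own has mean at least $\kappa_j^2/C$ and variance at most $C\kappa_j^2$.*

Define the oracle walk by $Q_j(0)=0$ and
$$Q_j(u)-Q_j(u-1)=\ell(Z_{t_j^*+u};\theta_j^*)-\ell(Z_{t_j^*+u};\theta_{j+1}^*).$$
A statistician who knew the parameters would locate the change by minimizing $Q_j$.

**Theorem 4.** *Suppose that Assumptions 1 and 2 hold, the fits are symmetric, and $n\eta^2\ll\gamma\ll n\kappa^2$. Then $\hat k=k^*$ with high probability and, for each $j$,*
$$\kappa_j^2|\hat t_j-t_j^*|=O_p(1),\qquad Q_j(\hat t_j-t_j^*)-\min_{|u|\le c_0n/2}Q_j(u)=O_p(\eta/\kappa_j)=o_p(1).$$

Assumption 2 tolerates errors of size $n\eta^2$ in the total loss, while the conclusion resolves errors of size $o(1)$. Symmetry bridges the two scales. Given the unordered cells, the fits are fixed and the order within each cell is uniformly random. The learner therefore cannot concentrate its overfitting next to the change point.

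**Remark 2** (Limit distributions). *By the argmax theorem (van der Vaart & Wellner 2023, Theorem 3.2.2), the $\hat t_j$ have the same joint limit law as the oracle minimizers whenever the rescaled walks converge locally uniformly to processes with unique minimizers. This covers vanishing and non-vanishing jumps. In the Gaussian mean model with $\kappa_j\to0$, the variables $\kappa_j^2(\hat t_j-t_j^*)$ converge to independent copies of $\arg\min_u\{|u|+2\mathbb M(u)\}$, where $\mathbb M$ is two-sided Brownian motion.*

**Corollary 1.** *Consider Example 1 with i.i.d. centered sub-exponential noise vectors. Alternatively, consider Example 2 with mutually independent i.i.d. centered sub-Gaussian covariates and errors, and a design covariance $\Sigma$ whose eigenvalues are bounded below. Let the Orlicz norms and the jumps be bounded, and let the true parameters be $s$-sparse. Fit each block of length $b$ with the penalty $C_\lambda\sqrt{b\log(np)}\,\|\cdot\|_1$, for a large constant $C_\lambda$. Under Assumption 1, the conclusions of Theorem 4 hold if*
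$$s\log(np)\ll\gamma\ll n\kappa^2.$$

Error bounds for the fits cannot give this result on their own.

**Proposition 1.** *Consider the Gaussian mean model under Assumption 1, with one change, $s$-sparse means, $s\le\sqrt p$, $n\le p$ and $\kappa\le1$. Suppose that $s\log p\ll\gamma\ll n\kappa^2\ll(s\log p)^2$. There are order-dependent vectors $\tilde\theta_g$ that satisfy Assumption 2 with $\eta^2=s\log p/n$ and for which $\kappa^2|\hat t_1-t_1^*|\to\infty$ in probability.*

# 4 Conclusions

Fitting first has a polynomial statistical cost when the search must use the fit of a block that contains the change. Spare initializers remove this cost, and symmetry of the fit then gives oracle inference in one round.

Our lower bounds concern one round from the midpoint, with fits based on the block means. They do not cover the exact jump points of the staircase. Our positive results assume independence and a fixed number of changes. Temporal dependence destroys exact exchangeability and needs a different argument.

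# Supplementary material

## A Proof of Lemma 1

Let $\tilde\mu=(\tilde\mu_1+\tilde\mu_2)/2$. If $v\ne0$, then $\hat t$ minimizes $W(t)=n^{-1/2}\sum_{i\le t}\langle v,X_i-\tilde\mu\rangle$. For $i$ in block $g$,
$$X_i=\bar X_g+(\mathbb EX_i-\mathbb E\bar X_g)+(\varepsilon_i-\bar\varepsilon_g),$$
and the last terms are independent of the block means. Hence $W=A+B$. Here $B$ consists of independent Brownian bridges on $[0,\frac12]$ and $[\frac12,1]$, evaluated at $t/n$. The function $A$ is piecewise linear in $t/n$, with knots at $t=n/2$ and $t=t^*$.

Put $y_g=\sqrt n\langle v,\bar X_g-\tilde\mu\rangle$ and $\varrho=|t^*-n/2|/\min(t^*,n-t^*)$. Then $y_2-y_1=2(\mathsf S+\mathsf N)$. From left to right, the slopes of $A$ are
$$\begin{aligned}&y_1,\quad y_2-2\mathsf S,\quad y_2+2\varrho\mathsf S&&\text{if }t^*\ge n/2,\\&y_1-2\varrho\mathsf S,\quad y_1+2\mathsf S,\quad y_2&&\text{if }t^*\le n/2.\end{aligned}\tag{4}$$

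(i) Here $y_2=-y_1=\mathsf S+\mathsf N$. If $\mathsf S-|\mathsf N|>0$, all slopes to the left of $t^*$ are at most $-(\mathsf S-|\mathsf N|)$, and all slopes to the right are at least $\mathsf S-|\mathsf N|$. Thus $|\hat t-t^*|/n\le2\max|B|/(\mathsf S-|\mathsf N|)=o_p(1)$.

(ii) Fix a sequence $\vartheta\in\Theta$. The prescribed block expectations are realized within (3) both by $t^*=\Delta$ and by $t^*=n-\Delta$, with $\mu_1^*,\mu_2^*$ multiples of $\vartheta$. The law of $(y_1,y_2,\mathsf S,\mathsf N)$ is the same in the two cases. Consistency forces $v\ne0$ with high probability.

In either case, choose $e_n\to0$ such that $\hat u=\hat t-t^*$ satisfies $|\hat u|\le e_nn$ with high probability. Let $\omega=\max_{|u|\le2e_nn}|B(t^*+u)-B(t^*)|=o_p(1)$. The function $A$ is linear on each side of $t^*$ in this range. So $W(t^*+2\hat u)\ge W(t^*+\hat u)$ gives $A(t^*+\hat u)-A(t^*)\ge-2\omega$, and hence
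$$\min W\ge W(t^*)-3\omega.\tag{5}$$

If the slope just left of $t^*$ is at least $-K$, then
$$\min W-W(t^*)\le\min_{0\le u\le cn}\{Ku/n+B(t^*-u)-B(t^*)\}.$$
The right side converges in law to an almost surely negative variable. By (5), this slope therefore tends to $-\infty$ in probability. Similarly, the slope just right of $t^*$ tends to $+\infty$.

By (4), $y_2-2\mathsf S\to-\infty$, $y_2+2\varrho\mathsf S\to\infty$ and $y_1+2\mathsf S\to\infty$. Subtracting the first from the other two gives $\mathsf S\to\infty$ and $\mathsf S-\mathsf N\to\infty$. ∎

## B Proofs of Theorem 1 and Remark 1

Let $\zeta_0\sim N(0,1)$, and let $\mathrm{He}_k$ be the monic Hermite polynomials. Expanding in this basis and applying the Cauchy–Schwarz inequality gives, for $m\in\{2j,2j+1\}$,
$$\min_{\deg P\le m,\ P(0)=1}\mathbb EP(\zeta_0)^2=\Big(\sum_{k\le m}\frac{\mathrm{He}_k(0)^2}{k!}\Big)^{-1}=\Big(\sum_{i=0}^j\frac{(2i-1)!!}{(2i)!!}\Big)^{-1}=w_j.\tag{6}$$

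### B.1 Necessity

Use the block expectations of Lemma 1(ii). Give $\vartheta$ a prior with i.i.d. coordinates under which $\Theta$ has probability bounded away from zero. The overall mean $\bar X$ is independent of $(\vartheta,D)$. Suppose that the posterior variances of the coordinates are bounded and that, for some number $\pi\ge0$,
$$\|\mathbb E(\vartheta\mid D)-\pi D\|=O_p(1),\qquad(2\pi-1)_+\|D\|=O_p(1).\tag{7}$$
With $x=\langle v,D\rangle=\mathsf S+\mathsf N$, every rule then has $\mathsf S=\pi x+O_p(1)$. Consequently
$$\min(\mathsf S,\mathsf S-\mathsf N)=\min\{\pi x,(2\pi-1)x\}+O_p(1)\le(2\pi-1)_+\|D\|+O_p(1).$$
By Lemma 1(ii), no rule is consistent. In each case we construct such a prior along a subsequence where the condition fails, with $K>0$ a constant.

*Case (iii): $\mathcal E\le p+K\sqrt p$.* Take $\vartheta\sim N(0,\sigma^2I_p)$ with $\sigma^2=1+K/\sqrt p$. Then $\mathbb P(\vartheta\in\Theta)\ge\mathbb P(\chi_p^2\ge p)\to1/2$. The posterior is $N(\pi D,\pi I_p)$ with $\pi=\sigma^2/(1+\sigma^2)$. Since $2\pi-1=O(p^{-1/2})$, (7) holds.

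*Case (i): $\mathcal E\le Ks^{1/2}p^{1/4}$.* Put $q=s/(2p)$ and $a^2=4Kp^{1/4}s^{-1/2}\le4K$. Let $\vartheta_i=\pm a$ with probability $q/2$ each, and $\vartheta_i=0$ otherwise. With high probability the support size lies in $[s/4,s]$, so $\vartheta\in\Theta$. The posterior mean of a coordinate is
$$m(x)=\frac{qae^{-a^2/2}\sinh(ax)}{1+q\{e^{-a^2/2}\cosh(ax)-1\}}.$$
The denominator is at least $1/2$, and Taylor's theorem gives $|m(x)-qa^2x|\le Cqa^4e^{C|x|}$. Since $\sqrt p\,qa^4=8K^2$, (7) holds with $\pi=qa^2\to0$.

*Case (ii): $\mathcal E\le Kp^{1-1/(4j)}$.* Fix $w$ with $\lim(1-s/p)<w<w_{j-1}$. By (6), the functional $f\mapsto\mathbb Ef(\zeta_0)-wf(0)$ is strictly positive on squares of nonzero polynomials of degree at most $2j-1$. Gauss quadrature therefore represents it, on polynomials of degree at most $4j-1$, by a positive measure with $2j$ atoms. Adding mass $w$ at zero gives a finitely supported law $\nu$ with $\nu(\{0\})\ge w$ whose first $4j-1$ moments are those of $\zeta_0$.

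Let $\vartheta_i=\sigma\zeta_i$, where $\zeta_i\sim\nu$ and $\sigma^2=2Kp^{-1/(4j)}$. By the law of large numbers, $\vartheta\in\Theta$ with high probability. With $\pi=\sigma^2/(1+\sigma^2)$,
$$m(x)-\pi x=\frac{\mathbb E\{(\sigma\zeta-\pi x)e^{\sigma\zeta x-\sigma^2\zeta^2/2}\}}{\mathbb Ee^{\sigma\zeta x-\sigma^2\zeta^2/2}}.$$
The denominator is at least $w$. In the numerator, the Taylor coefficient of $\sigma^k$ depends only on the first $k$ moments of $\zeta$. For Gaussian $\zeta$ the numerator vanishes identically. So the coefficients with $k<4j$ vanish under $\nu$, and $|m(x)-\pi x|\le C\sigma^{4j}e^{C|x|}$. Since $\sqrt p\,\sigma^{4j}=O(1)$ and $\pi\to0$, (7) holds.

### B.2 Sufficiency

In case (iii), take $v=D/\|D\|$, which gives the same search as the block means. Then
$$\mathsf S+\mathsf N=\|D\|,\qquad\mathsf S-\mathsf N=(\|\vartheta\|^2-\|z\|^2)/\|D\|.\tag{8}$$
With high probability both are at least $\|\vartheta\|-\|z\|\ge\sqrt{\mathcal E}-\sqrt p-O_p(1)$, which diverges. Lemma 1(i) applies.

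We treat (i) and (ii) together, taking $j=1$ in (i). Fix any sequence $\vartheta\in\Theta$. For $l\in\{4,6,\ldots,4j\}$, define
$$h_l(x)=\sum_{i=1}^p\sum_{k=0}^{l/2}\alpha_{lk}\,x_i^{l-2k}\Big(\frac{\|x\|^2}p\Big)^k,$$
where $\alpha_{l0}=1$ and
$$\alpha_{lk}=-\alpha_{l,k-1}\frac{(l-2k+2)(l-2k+1)}{2k}\cdot\frac p{p+2l-2k-2}.$$
The Laplacian of $x_i^a\|x\|^{2k}$ is $a(a-1)x_i^{a-2}\|x\|^{2k}+2k(2k+p-2+2a)x_i^a\|x\|^{2k-2}$. Hence $h_l$ is harmonic and homogeneous of degree $l$. As $p\to\infty$, the $\alpha_{lk}$ converge to the coefficients of $\mathrm{He}_l$, and $h_l(1,0,\ldots,0)\to1$.

The rule chooses $l$ to maximize $|h_l(D)|/\|\nabla h_l(D)\|$ and sets
$$v=\operatorname{sgn}\{h_l(D)\}\,\nabla h_l(D)/\|\nabla h_l(D)\|.$$

*Step 1: $\mathsf N=O_p(1)$.* Let $F(z)=h_l(\vartheta+z)$ and $V_l^2=\mathbb E\|\nabla F\|^2$. As $F$ is harmonic, $-\langle z,\nabla F\rangle$ is the Ornstein–Uhlenbeck generator applied to $F$. If $F=\sum_{k\le l}F_k$ is the Hermite decomposition, then
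$$\mathbb E\langle z,\nabla F\rangle^2=\sum_kk^2\,\mathbb EF_k^2\le l\sum_kk\,\mathbb EF_k^2=lV_l^2.$$
Carbery & Wright (2001) show that a nonzero polynomial $P$ of degree at most $m$ in a Gaussian vector satisfies $\mathbb P(|P|\le x\,\mathbb E|P|)\le Cmx^{1/m}$. Taking $P=\|\nabla F\|^2$ gives $V_l/\|\nabla F\|=O_p(1)$. There are finitely many $l$, so $\mathsf N=O_p(1)$.

*Step 2: some $h_l(\vartheta)$ is large.* Put $A_l=\sum_i\vartheta_i^l$. We claim that
$$\liminf\max_l|h_l(\vartheta)|/A_l>0.\tag{9}$$
Let $\sigma^2=\|\vartheta\|^2/p$. Let $\nu$ be the symmetrized empirical law of the $\vartheta_i/\sigma$, with moments $m_l$. Then $h_l(\vartheta)/A_l=\sum_k\alpha_{lk}m_{l-2k}/m_l$.

Suppose all these ratios tend to zero along a subsequence. Then $m_{4j}$ is bounded, since otherwise the ratio for $l=4j$ would tend to one along a further subsequence. It follows that $\int\mathrm{He}_l\,d\nu\to0$ for all $1\le l\le4j$. For odd $l$ this holds by symmetry, and for $l=2$ because $m_2=1$. If $P$ is the minimizer in (6) with $m=2j$, then
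$$1-s/p\le\nu(\{0\})\le\int P^2\,d\nu\to w_j.$$
This contradicts $\liminf(1-s/p)>w_j$ and proves (9).

*Step 3: $\mathsf S+\mathsf N\to\infty$.* In case (i), $A_4\ge\mathcal E^2/s\gg\sqrt p$. In case (ii), $A_l\ge p\min(1,\sigma^{4j})\gg\sqrt p$ for each $l$. The power mean inequality gives $\|\nabla h_l(x)\|^2\le C\sum_ix_i^{2l-2}$. Hence
$$V_l^2\le C(p+A_l^{2-2/l})=o(A_l^2).$$
Harmonicity gives $\mathbb Eh_l(D)=h_l(\vartheta)$, and the Gaussian Poincaré inequality gives $\operatorname{Var}h_l(D)\le V_l^2$. By (9), $\max_l|h_l(D)|/\|\nabla h_l(D)\|\to\infty$ in probability. Euler's identity $\langle x,\nabla h_l(x)\rangle=l\,h_l(x)$ now shows that $\langle v,D\rangle\to\infty$. Step 1 and Lemma 1(i) complete the proof. ∎

### B.3 Proof of Remark 1

We have $\langle D,\vartheta\rangle\ge-O_p(1)$, so $\mathsf S\ge-O_p(1)$. By (4) and (8), with high probability all slopes left of $n/2$ are at most $-c\sqrt p$, and all slopes to the right are at least $c\sqrt p$. Running averages of i.i.d. normal variables are uniformly $O_p(1)$, so $\max_{u\ne0}|B(n/2+u)|/|u|=O_p(n^{-1/2})$. Since $\sqrt p/n\gg n^{-1/2}$, the minimizer is $n/2$. ∎

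## C Proof of Theorem 2

(i) Fix $r<r_1<\rho(\beta)$ and $c_1\in(r/r_1,1)$. Use the three-point prior of Section B.1 with $a^2=2r_1\log p$ and $q=c_1s/p$. Then $\vartheta\in\Theta$ with high probability. The posterior probability that $\vartheta_i\ne0$ satisfies $\pi_i\le2qe^{a|D_i|-a^2/2}$. Let $J=\{i:|D_i|\le2a\}$.

If $r_1<\beta/3$, then $\pi_i\le2p^{3r_1-\beta}$ on $J$. Otherwise $r_1<(1-\sqrt{1-\beta})^2$. In that case a union bound gives $\max_i|D_i|\le\sqrt{2\log p}$ with high probability, and so $\pi_i\le2p^{1-\beta-(1-\sqrt{r_1})^2}$. In both cases $\max_{i\in J}\pi_i\le p^{-c}$ with high probability.

Now $\mathsf S-\mathsf N=\sum_iv_i(2\vartheta_i-D_i)$. For a shrinkage rule, the terms outside $J$ are nonpositive. On $J$,
$$|\mathbb E(\vartheta_i\mid D)|=\pi_ia|\tanh(aD_i)|\le\pi_ia^2|D_i|\le|D_i|/2.$$
The sum over $J$ thus has nonpositive conditional mean, and conditional variance at most $4a^2p^{-c}\to0$. Hence $\mathsf S-\mathsf N\le o_p(1)$, and Lemma 1(ii) excludes consistency.

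(ii) Write $\rho=\rho(\beta)$ and $\lambda^2=2\tau\log p$, so that $\rho<\tau\le4\rho$. The function $\varphi(x)=1-\beta-(\sqrt\tau-\sqrt x)^2$ increases on $(0,\tau)$, and $\varphi(\rho)=1-\tau\ge0$. Fix $\rho<r_1<r_2<\min(r,\tau)$.

Let $U=\{i:|D_i|>\lambda\}$ and $P_i=\mathbb P(i\in U)$. Then
$$\mathsf S+\mathsf N=\|D_U\|,\qquad\mathsf S-\mathsf N=\frac{T}{\|D_U\|},\qquad T=\sum_{i\in U}(\vartheta_i^2-z_i^2).$$
Put $x_i=(\lambda-|\vartheta_i|)_+$. If $\bar\Phi$ is the normal tail, then $\bar\Phi(x_i)\le P_i\le2\bar\Phi(x_i)$. Since $e^{x^2/2}\bar\Phi(x)$ decreases, $\mathbb P(z_i^2>x_i^2+y\mid i\in U)\le2e^{-y/2}$. Therefore
$$\mathbb E(z_i^2\mid i\in U)\le x_i^2+4,\qquad\mathbb E(z_i^4\mid i\in U)\le C\lambda^4.\tag{10}$$

Let $J=\{i:\vartheta_i^2\ge2r_1\log p\}$ and $\Gamma=\sum_{i\in J}\vartheta_i^2P_i$. The coordinates with $\vartheta_i^2\ge2r_2\log p$ contribute at least $2(r-r_2)s\log p$ to $\|\vartheta\|^2$. So $\Gamma\ge p^{\varphi(r_2)-o(1)}$, and
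$$\mathbb E\sum_{i\in U\setminus J}(\vartheta_i^2+z_i^2)\le C\lambda^2(p^{1-\tau}+p^{\varphi(r_1)})=o(\Gamma).$$

On $J$ we have $x_i\le(1-c)|\vartheta_i|$, because $\tau<4r_1$. By (10), the part of $T$ from $J$ has mean at least $c\Gamma$. Since $\vartheta_i^2(1-P_i)\le C\lambda^2$, its variance is at most $C\lambda^4\Gamma=o(\Gamma^2)$. Thus $T\ge c\Gamma$ with high probability.

Also $\mathbb E\|D_U\|^2\le C\Gamma$, so $\mathsf S-\mathsf N\to\infty$. Finally, $T>0$ forces $U\ne\emptyset$ and hence $\mathsf S+\mathsf N\ge\lambda\to\infty$. Lemma 1(i) applies. ∎

## D Proofs of Theorems 3 and 4

Let $j(i)$ be the segment containing $i$, and let $\hat g$ minimize (2).

**Lemma D.1.** *Under Assumption 1, let $d_{gj}\ge0$ satisfy $d_{gj}+d_{g,j+1}\ge\kappa_j$, and put $\mathsf M=\sum_id^2_{\hat g(i),j(i)}$. Suppose that*
$$\mathsf M/C+\gamma'(\hat k-k^*)\le R,\qquad 0<R\ll\gamma'\ll n\kappa^2.$$
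*Then $\hat k=k^*$ for large $n$. The labels used, $g_1<\cdots<g_{k^*+1}$, satisfy $d^2_{g_jj}\le CR/n$, and $|\hat t_j-t_j^*|=o(n)$.*

*Proof.* The hypothesis gives $\hat k\le k^*$ and $\mathsf M=o(n\kappa^2)$. Let $g_j$ be a most frequent label on segment $j$. It occurs there at least $c_0n/G$ times, so $d_{g_jj}^2\le C\mathsf M/n=o(\kappa^2)$. This forces $g_j\ne g_{j+1}$, and hence $g_j<g_{j+1}$. So $\hat k=k^*$ and $\mathsf M\le CR$. Each observation between $t_j^*$ and $\hat t_j$ carries the label of the adjacent segment and contributes at least $\kappa_j^2/4$ to $\mathsf M$. Thus $|\hat t_j-t_j^*|\le CR/\kappa_j^2=o(n)$. ∎

Let $\hat Q_j$ be the walk $Q_j$ with $\tilde\theta_{g_j},\tilde\theta_{g_{j+1}}$ in place of the true parameters. When the lemma applies, moving the $j$th break alone shows that
$$\hat t_j-t_j^*\ \text{ minimizes }\hat Q_j(u)\text{ over }|u|\le c_0n/2.\tag{11}$$

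We also use the Hájek–Rényi inequality. For partial sums $S_u$ of i.i.d. centered variables with variance $\sigma^2$, it gives $\mathbb P(\sup_{u\ge m}|S_u|/u\ge x)\le C\sigma^2/(mx^2)$.

### D.1 Proof of Theorem 3

Let $b=n/G$. Write $\bar X_g=\bar\mu_g+e_g$, where the $e_g\sim N(0,I_p/b)$ are independent. In this proof, set $d_{gj}=\|\bar\mu_g-\mu_j^*\|$. Let $I$ be an interval contained in both segment $j$ and block $g'$. With $a=\bar\mu_g-\mu_j^*$,
$$\sum_{i\in I}(\|X_i-\bar X_g\|^2-\|\varepsilon_i\|^2)=|I|\,\|a+e_g\|^2-2\Big\langle a+e_g,\sum_{i\in I}\varepsilon_i\Big\rangle.\tag{12}$$

We have $b\langle e_g,e_{g'}\rangle=p\,\mathbb I(g=g')+O_p(\sqrt p)$. The sums $\sum_{i\in I}(\varepsilon_i-e_{g'})$ are bridge increments that are independent of all block means. Their inner products with $e_g$ are therefore $O_p(\sqrt b\,\|e_g\|)=O_p(\sqrt p)$, uniformly in $I$. By a union bound, the terms linear in $a$ are at most $C\|a\|\sqrt{|I|\log n}\le|I|\,\|a\|^2/2+C\log n$ in absolute value, with high probability.

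So, uniformly in $I$, the quantity (12) is at least
$$\tfrac12|I|d_{gj}^2+\frac{p|I|}b\{1-2\,\mathbb I(g=g')\}-O_p(\sqrt p+\log n).$$
When $a=0$, equality holds up to the same error.

Any labeling splits $[n]$ into boundedly many such intervals, and each label covers at most $b$ observations of its own block. Compare $\hat g$ with the labeling that assigns to each segment a block contained in it. In that labeling $a=0$ throughout, and every label covers its whole block. We obtain
$$\mathsf M/2+(\gamma-2p)(\hat k-k^*)\le O_p(\sqrt p+\log n).$$
Lemma D.1 and (11) therefore apply with high probability.

The block containing $t_j^*$ has expected mean at distance at least $c\kappa_j$ from both $\mu_j^*$ and $\mu_{j+1}^*$. It is thus neither $g_j$ nor $g_{j+1}$. Fix one of the finitely many pairs $(g,g')$ with $d_{gj}^2,d_{g',j+1}^2\le CR/n$. The observations within $c_0n/2$ of $t_j^*$ are independent of $(\bar X_g,\bar X_{g'})$.

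Given these two fits, the walk to the right of $t_j^*$ has i.i.d. increments with mean
$$\|\bar X_g-\mu_{j+1}^*\|^2-\|\bar X_{g'}-\mu_{j+1}^*\|^2=\kappa_j^2\{1+o(1)\}+O_p\Big(\frac{\kappa_j}{\sqrt n}+\frac{\sqrt p}n\Big)=\kappa_j^2\{1+o_p(1)\}.$$
Their variance is $4\|\bar X_g-\bar X_{g'}\|^2=O_p(\kappa_j^2+p/n)$. The same holds to the left. The Hájek–Rényi inequality and (11) give the stated rate. ∎

### D.2 Proof of Theorem 4

**Lemma D.2.** *Put fixed numbers $a_1,\ldots,a_N$ in uniformly random order. Let $S_u$ be the partial sums, $\bar a$ the mean, and $H=N^{-1}\sum_i\psi(a_i)$. For an integer $1\le m\le N/2$ and $x\ge1$, with probability at least $1-6/x$,*
$$|S_u|\le u|\bar a|+2xuH+x\max(u,m)\sqrt{H/m}\qquad\text{for all }u.$$

*Proof.* We use two facts about sampling without replacement (Serfling 1974). Running averages form a reverse martingale. If $M_u$ is a centered partial sum, then $M_u/(N-u)$ is a forward martingale.

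Write $a_i=a_i'+a_i''$, where $a_i'=a_i\mathbb I(|a_i|\le1)$. The mean of the $|a_i''|$ is at most $H$. By Doob's inequality, all their running averages are at most $xH$, except with probability $1/x$.

The mean of the $a_i'$ is at most $|\bar a|+H$ in absolute value, and their centered sums satisfy $\mathbb EM_m^2\le mH$. Doob's inequality for the two martingales gives
$$\mathbb P\Big(\max_{u\ge m}\frac{|M_u|}u>x\sqrt{H/m}\Big)\le\frac1{x^2},\qquad\mathbb P\Big(\max_{u\le m}|M_u|>x\sqrt{mH}\Big)\le\frac4{x^2}.$$
Combining the three bounds proves the lemma. ∎

Assign to each segment a block contained in it. By Assumptions 2**a** and 2**c**, the loss of this labeling exceeds the loss of the true parameters by at most $Cn\eta^2$. By Assumption 2**b**, the corresponding excess for $\hat g$ is at least $\mathsf M/C-Cn\eta^2$. Lemma D.1 applies with $R=Cn\eta^2$ and $\gamma'=\gamma$. With high probability, therefore, $\hat k=k^*$, $d_{g_jj}\le C\eta$ and (11) hold. Symmetry has not yet been used.

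Now condition on the unordered cells and on the learner's randomness. The fits and the inequalities in Assumption 2**c** are then determined, and each cell is in uniformly random order.

Fix $j'\in\{j,j+1\}$, a label $g$ with $d_{gj'}\le C\eta$, and one of the two cells adjacent to $t_j^*$. Read the values $f_{gj'}(Z_i)$ in that cell, moving away from $t_j^*$. Assumption 2**c** gives $|\bar a|\le C\eta\kappa_j$ and $H\le C\eta^2$. Lemma D.2 with $m=\lceil\kappa_j^{-2}\rceil$ bounds all partial sums by $O_p(\eta/\kappa_j)(1+u\kappa_j^2)$.

There are boundedly many such choices. The bound therefore also holds for the labels that the search selects, which gives
$$\max_{|u|\le c_0n/2}\frac{|\hat Q_j(u)-Q_j(u)|}{1+|u|\kappa_j^2}=O_p(\eta/\kappa_j).\tag{13}$$

By Assumption 2**d** and the Hájek–Rényi inequality, with probability at least $1-C/K$ we have $Q_j(u)\ge c|u|\kappa_j^2$ whenever $K\kappa_j^{-2}\le|u|\le c_0n/2$. By (13), $\hat Q_j(u)>0=\hat Q_j(0)$ on that range, with probability at least $1-C/K-o(1)$. This proves the rate. The same argument bounds the minimizer of $Q_j$. Applying (13) at the two minimizers proves the second assertion. ∎

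## E Proofs of Corollary 1 and Proposition 1

### E.1 Proof of Corollary 1

We verify Assumption 2 for regression, with the Euclidean metric. Put $L=s\log(np)=o(n)$ and $\eta=C\sqrt{L/n}$. Part **d** follows by direct calculation.

There is a symmetric set $\mathcal N$ of at most $2(5p)^s$ unit vectors such that every $h\in\mathbb R^p$ satisfies
$$h\in4\max(\|h\|,\|h\|_1/\sqrt s)\operatorname{conv}\mathcal N.$$
Indeed, the set $\{\|h\|\le1,\ \|h\|_1\le\sqrt s\}$ lies in twice the convex hull of the $s$-sparse unit vectors (Plan & Vershynin 2013, Lemma 3.1), and we take a $\frac12$-net on each support.

Let $e_{j'}=y-X^\top\beta_{j'}^*$. Consider the centered sums of $(X^\top\omega)(X^\top\omega')$ and of $e_{j'}X^\top\omega$ over an interval $I$. By Bernstein's inequality and a union bound, with high probability they are at most $C(\sqrt{|I|L}+L)$ in absolute value, for all $I$, all $j'$ and all $\omega,\omega'\in\mathcal N$. In particular, each block satisfies a restricted eigenvalue condition.

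Let $\bar\beta_g$ be the average true coefficient on block $g$, which is $2s$-sparse. The score $\sum_iX_i(y_i-X_i^\top\bar\beta_g)$ over that block has mean zero. Its sup-norm is at most $C\sqrt{n\log(np)}$ with high probability. The standard lasso bound (Bickel et al. 2009) then gives
$$\|\tilde\beta_g-\bar\beta_g\|\le\eta,\qquad\|\tilde\beta_g-\bar\beta_g\|_1\le\sqrt s\,\eta.$$
This proves **a**. It also shows that $h=\tilde\beta_g-\beta_{j'}^*$ lies in $C\delta\operatorname{conv}\mathcal N$, where $\delta=\|h\|+\eta\le C$.

We have $f_{gj'}=(X^\top h)^2-2e_{j'}X^\top h$. For intervals $I$ in segment $j$, it follows that
$$\Big|\sum_{i\in I}f_{gj'}(Z_i)-|I|\{h^\top\Sigma h-2h^\top\Sigma(\beta_j^*-\beta_{j'}^*)\}\Big|\le C\delta(\sqrt{|I|L}+L).$$
This gives **b** and the first inequality of **c**.

For the second inequality, use $\psi(a+b)\le4\psi(a)+4\psi(b)$. The quadratic term contributes at most $C\,\mathbb P_{\mathcal C}(X^\top h)^2\le C\delta^2$. Since $\psi$ is within a factor of two of a convex Huber function, the linear term contributes at most
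$$C\max_{\omega\in\mathcal N}\mathbb P_{\mathcal C}\psi(C\delta'e_{j'}X^\top\omega),$$
where $\delta'$ is $\delta$ rounded up to a power of two. For fixed $\omega$ and $\delta'$, the summands have mean $O(\delta'^2)$ and sub-exponential norm $O(\delta')$. Bernstein's inequality and a union bound over $\omega$ and the $O(\log n)$ values of $\delta'$ give the bound $C(\delta^2+\delta\eta)\le C\delta^2$.

In the mean model, $f_{gj'}=\|h\|^2-2\langle X-\mu_{j'}^*,h\rangle$. The same proof applies with $\langle X-\mu_{j'}^*,\omega\rangle$ in place of $e_{j'}X^\top\omega$. The lasso objective is symmetric in the observations, and we break any ties without reference to their order. Theorem 4 applies. ∎

### E.2 Proof of Proposition 1

Put $L=s\log p$. Choose an integer $m$ with $1\ll m\kappa^2\ll L^2/(n\kappa^2)$, which implies $m=o(n)$. Let $S_u=\sum_{i=1}^u\varepsilon_{t_1^*+i}$, and let $\omega$ be the $s$-sparse unit vector that maximizes $\langle\omega,S_m\rangle$. With high probability, at least $\sqrt p$ coordinates of $S_m$ exceed $\frac12\sqrt{m\log p}$. Hence
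$$\Lambda:=\eta\langle\omega,S_m\rangle\ge\tfrac12L\sqrt{m/n}\gg m\kappa^2\gg1.$$

Set $\tilde\theta_g=\mu_1^*+\eta\omega$ for blocks inside the first segment, and $\tilde\theta_g=\mu_2^*$ for the others. The differences from the true means are bounded and $3s$-sparse, so Section E.1 verifies Assumption 2. The first part of the proof of Theorem 4, which does not use symmetry, gives (11).

With $a=\mu_2^*-\mu_1^*$ and $u\ge0$,
$$\hat Q_1(u)=u\|a-\eta\omega\|^2+2\langle a-\eta\omega,S_u\rangle.$$
Thus $\hat Q_1(m)=-\{2+o_p(1)\}\Lambda$. The bridge $S_u-(u/m)S_m$ for $u\le m$, and the noise before $t_1^*$, are independent of $\omega$. For each fixed $K$, therefore,
$$\min_{|u|\le K/\kappa^2}\hat Q_1(u)\ge-\frac{2K\Lambda}{m\kappa^2}-O_p(1)=-o_p(\Lambda).$$
With high probability, the minimizer lies outside this range. ∎

# References

Bickel, P. J., Ritov, Y. & Tsybakov, A. B. (2009), 'Simultaneous analysis of Lasso and Dantzig selector', *The Annals of Statistics* **37**, 1705–1732.

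Bybee, L. & Atchadé, Y. (2018), 'Change-point computation for large graphical models', *Journal of Machine Learning Research* **19**(11), 1–38.

Carbery, A. & Wright, J. (2001), 'Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$', *Mathematical Research Letters* **8**, 233–248.

Carpentier, A. & Verzelen, N. (2019), 'Adaptive estimation of the sparsity in the Gaussian vector model', *The Annals of Statistics* **47**, 93–126.

Donoho, D. & Jin, J. (2004), 'Higher criticism for detecting sparse heterogeneous mixtures', *The Annals of Statistics* **32**, 962–994.

Donoho, D. & Jin, J. (2009), 'Feature selection by higher criticism thresholding achieves the optimal phase diagram', *Philosophical Transactions of the Royal Society A* **367**, 4449–4470.

Dwork, C., Smith, A., Steinke, T., Ullman, J. & Vadhan, S. (2015), Robust traceability from trace amounts, *in* 'IEEE Symposium on Foundations of Computer Science', pp. 650–669.

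Enikeeva, F. & Harchaoui, Z. (2019), 'High-dimensional change-point detection under sparse alternatives', *The Annals of Statistics* **47**, 2051–2079.

Hore, R. & Ramdas, A. (2026), 'Conformal changepoint localization', *arXiv:2602.06267*.

Ingster, Yu. I. (1997), 'Some problems of hypothesis testing leading to infinitely divisible distributions', *Mathematical Methods of Statistics* **6**, 47–69.

Kaul, A., Fotopoulos, S. B., Jandhyala, V. K. & Safikhani, A. (2021), 'Inference on the change point under a high dimensional sparse mean shift', *Electronic Journal of Statistics* **15**, 71–134.

Kaul, A., Jandhyala, V. K. & Fotopoulos, S. B. (2019), 'An efficient two step algorithm for high dimensional change point regression models without grid search', *Journal of Machine Learning Research* **20**(111), 1–40.

Lepski, O., Nemirovski, A. & Spokoiny, V. (1999), 'On estimation of the $L_r$ norm of a regression function', *Probability Theory and Related Fields* **113**, 221–253.

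Liu, H., Gao, C. & Samworth, R. J. (2021), 'Minimax rates in sparse, high-dimensional change point detection', *The Annals of Statistics* **49**, 1081–1112.

Londschien, M., Bühlmann, P. & Kovács, S. (2023), 'Random forests for change point detection', *Journal of Machine Learning Research* **24**(216), 1–45.

Ma, J. & Ping, L. (2017), 'Orthogonal AMP', *IEEE Access* **5**, 2020–2033.

Mallows, C. L. (1973), 'Some comments on $C_p$', *Technometrics* **15**, 661–675.

Plan, Y. & Vershynin, R. (2013), 'One-bit compressed sensing by linear programming', *Communications on Pure and Applied Mathematics* **66**, 1275–1297.

Qian, C., Wang, G., Wang, Z. & Zou, C. (2024), 'Changepoint detection in complex models: Cross-fitting is needed', *arXiv:2411.07874*.

Serfling, R. J. (1974), 'Probability inequalities for the sum in sampling without replacement', *The Annals of Statistics* **2**, 39–48.

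van der Vaart, A. W. & Wellner, J. A. (2023), *Weak Convergence and Empirical Processes*, Springer.

Xu, H., Wang, D., Zhao, Z. & Yu, Y. (2024), 'Change-point inference in high-dimensional regression models under temporal dependence', *The Annals of Statistics* **52**, 999–1026.

Yang, Z., Zhang, L., Liu, B. & Liu, Y., 'Fit first and detect later: A unified decoupled framework for change detection in high dimensions', preprint.
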